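# The quantum cost of acting on a slowly changing energy-based policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-based reinforcement learning agent draws a Gibbs sample for every action. Quantum walks promise a quadratic saving in the spectral gap $\delta$ of the sampler, and since the policy changes slowly, one may hope to sustain this saving throughout training. We determine how much of it can be sustained. For $T$ slowly changing policies whose coherent encodings trace a path of length $\Lambda$, the worst-case quantum query complexity per action is $\min\{\Lambda/\sqrt\delta,\,1/\delta\}$, up to polylogarithmic factors. It is therefore optimal either to anneal from scratch for each action or to run the classical chain. The lower bound holds for single-bit Gibbs sampling, against algorithms with unrestricted queries to the energy and unlimited quantum memory. Over long horizons, a quantum agent can thus follow its policy quadratically faster but cannot, in general, act on it faster. We also show that natural policy gradient always produces a short path, so that for this learning rule the quadratic saving survives.

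## I. Introduction

Energy-based policies are a natural way to represent multimodal behavior in large action spaces [1, 2]. Their price is a sampling problem in every round of interaction. Jerbi et al. [1] proposed to reduce this price with quantum simulated annealing [3–7], which replaces the classical dependence $1/\delta$ on the spectral gap by $1/\sqrt\delta$. Their algorithm treats each sample in isolation and needs a gap at every intermediate temperature. In their outlook, they suggest exploiting the slow evolution of the policy during training.

Slow evolution looks like the right resource. Consecutive policies have overlapping coherent encodings, so an agent can carry an encoding from one round to the next in about $1/\sqrt\delta$ steps. To act, however, it has to measure the encoding. The question is whether the measured state can be replaced cheaply, or whether many samples can share the work of preparation.

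*Contributions.* We answer this question in the black-box model, up to polylogarithmic factors. Our main result (Theorem 1) is that the work cannot be shared: each action costs either a traversal of the whole policy history or a classical relaxation time. This matches two simple strategies (Theorem 2). It also holds when the policy is eventually frozen, so it settles the cost of drawing many samples at the end of an annealing schedule. The proof has to handle algorithms that really can prepare coherent encodings. We record their queries as a forest, show that every tree in it has to be transported separately, and show that one tree cannot cheaply yield two samples. Finally, we prove that natural policy gradient has path length $O(\sqrt{n/(1-\gamma)}\log T)$ for $n$-bit actions and discount factor $\gamma$ (Theorem 3).

Sec. II defines the task and reviews earlier work. Sec. III states the results and proves the upper bounds. Sec. IV constructs the hard policies, and Sec. V proves the query bound behind them. Sec. VI concludes, and three technical proofs are deferred to the appendices.

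## II. Background & preliminaries

### A. Policies and histories

Actions are strings $a\in\{0,1\}^n$. We fix a state of the environment and absorb the inverse temperature into the merit function $M_t$ of round $t$. The policy and its coherent encoding are
$$\pi_t(a)\propto e^{M_t(a)},\qquad |\pi_t\rangle=\sum_a\sqrt{\pi_t(a)}\,|a\rangle .$$
The *Gibbs sampler* picks a uniformly random bit and resamples it from its conditional distribution. This chain is reversible and has nonnegative spectrum.

We call $M_0,\dots,M_T$ a **$(T,\Lambda,\delta)$-history** if:

1. $M_0=0$ and $\|M_t-M_{t-1}\|_\infty\le1$ for all $t$;
2. the Gibbs sampler of every $\pi_t$ has spectral gap at least $\delta$;
3. the *length* $\sum_{t=1}^T\arccos\langle\pi_{t-1}|\pi_t\rangle$ is at most $\Lambda$.

With $g=M_t-M_{t-1}$ and expectations under $\pi_{t-1}$, condition 1 gives
$$\langle\pi_{t-1}|\pi_t\rangle^2=(\mathbb E e^{g/2})^2/\mathbb E e^{g}\ge 1/e .$$
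Each angle is therefore less than $1$, and condition 3 is automatic for $\Lambda=T$.

A query maps $|t,a,y\rangle$ to $|t,a,y\oplus M_t(a)\rangle$. We disregard rounding; the lower bound holds at every precision. An algorithm *samples the history with accuracy $\varepsilon$* if its output $(a_1,\dots,a_T)$ is within total variation distance $\varepsilon$ of $\pi_1\otimes\dots\otimes\pi_T$. Our algorithms are online, whereas the lower bound grants access to all $M_t$ from the start. The notation $\widetilde O$ hides factors polynomial in $n$ and $\log(T/\delta\varepsilon)$, and $\log$ is to base 2.

### B. Earlier work

**Algorithms.** Szegedy's walk implements the measurement $\{|\pi_t\rangle\langle\pi_t|,\,1-|\pi_t\rangle\langle\pi_t|\}$ to error $\varepsilon'$ in $O(\delta^{-1/2}\log(1/\varepsilon'))$ steps [3, 4]. Here a step takes $O(n)$ queries. Such measurements move a state along a sequence of overlapping encodings [5–8]. For some structured problems, the cost of many samples can be amortized, as in zero-sum games [9] and for random spanning trees [10].

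**Lower bounds.** The closest work is that of Orsucci, Briegel and Dunjko [11], who introduced sampling from every chain of a slowly evolving sequence. On $2^n$ configurations, they use about $2^{n/4}/\sqrt\delta$ walk steps per sample. They also show that, given a constant number of encodings, one extra sample can require $\Omega(2^{n/4})$ *reflections* about $|\pi\rangle$. As they point out, this does not constrain algorithms that use the chain in other ways, including the classical walk. Boixo and Somma [12] bound the cost of a single traversal of an eigenstate path. We know of no earlier tight bound, in terms of gap and length, on repeated sampling with unrestricted access.

**Techniques.** Hiding a layered graph behind random names goes back to Childs et al. [13]. We use Zhandry's recording method [14], in the product-distribution form of Hamoudi and Magniez [15]. A particle description of a sparse random oracle appears in Ref. [16], and recorded paths underlie the recent lower bound for pathfinding in welded trees [17]. Lemma 6 is the catalyst construction of Belovs, Jeffery and Yolcu [18]. We prove the versions of these tools that we need.

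## III. The cost of sampling along a history

**Theorem 1 (No amortization).** *There is a constant $C$ with the following property. Let $\lambda=\log(T/\delta)$, and suppose that $\delta\le 1/(C\lambda^8)$ and $C\lambda^2\le\Lambda\le T$. Then, for some $n=O(\lambda)$:*

*(a) Every quantum algorithm that samples all $(T,\Lambda,\delta)$-histories on $n$ bits with accuracy $1/100$ makes at least*
$$\frac{T}{C\lambda^{7}}\,\min\Big\{\frac{\Lambda}{\sqrt\delta},\ \frac1\delta\Big\}$$
*queries.*

*(b) For $\Lambda=T$, the same bound holds with $\lambda^8$ in place of $\lambda^7$, even if one only asks that each $a_t$ separately be within distance $1/100$ of $\pi_t$.*

For $T\ge\delta^{-1/2}$, slow evolution alone thus gives no polynomial speed-up in $1/\delta$. We prove Theorem 1 in Secs. IV and V, after showing that it is tight.

### A. Matching algorithms

The following bounds use standard methods. Part (b) applies the adaptive schedule search of Harrow and Wei [7] to the training time instead of the temperature; see also Ref. [8].

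**Theorem 2 (Upper bounds).** *Given $\Lambda\ge1$ and $\delta$, every $(T,\Lambda,\delta)$-history can be sampled online with accuracy $\varepsilon$ using either*

*(a) $O((n+\log(T/\varepsilon))/\delta)$ classical queries per round, or*

*(b) $\widetilde O(\Lambda/\sqrt\delta)$ quantum queries to $M_0,\dots,M_t$ in round $t$, with nothing else stored between rounds.*

*Proof.* (a) Run the Gibbs sampler of $\pi_t$ from $a_{t-1}$, with $a_0$ uniform. If $a_{t-1}\sim\pi_{t-1}$, then $\pi_t(a_{t-1})\ge e^{-2}2^{-n}\varepsilon/2T$ except with probability $\varepsilon/2T$. After $i$ steps, the distance to $\pi_t$ is at most $(1-\delta)^i/\sqrt{\pi_t(a_{t-1})}$ [19]. The errors of the rounds add.

(b) Treat the projective measurements as exact for now. Suppose that we hold $|\pi_u\rangle$, and put $\alpha=\langle\pi_u|\pi_v\rangle^2$. If we alternate the measurements for $\pi_v$ and $\pi_u$, each outcome repeats the previous one independently with probability $\alpha$ [20].

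After $b=O(\log T)$ pairs of measurements, we can declare $v$ *near* ($\alpha\ge1/4$) or *far* ($\alpha\le3/4$), with error probability at most $T^{-3}/100$. We then continue until $|\pi_u\rangle$ is recovered. Continuing is necessary with probability at most $2b\alpha(1-\alpha)$, and each further pair succeeds with probability $2\alpha(1-\alpha)$. So a test takes $O(b)$ measurements in expectation. The same alternation moves $|\pi_u\rangle$ to $|\pi_v\rangle$ in $O(1/\alpha)$ expected measurements.

Start at $u=0$. If $t$ is near, move there. Otherwise, bisection finds $v\in(u,t]$ with $v-1$ near and $v$ far; move to $v$ and repeat. The move is cheap, because
$$\langle\pi_u|\pi_v\rangle\ge e^{-1}\langle\pi_u|\pi_{v-1}\rangle\ge 1/2e .$$
It covers an angle of more than $1/2$, so there are at most $2\Lambda+1$ moves if no test errs.

Stopping after $O(\Lambda\log^2T)$ measurements gives a heralded preparation of $|\pi_t\rangle$ with probability at least $1/2$. Repeat it up to $O(\log(T/\varepsilon))$ times and measure the state. Implementing all measurements accurately enough costs another logarithmic factor. ∎

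### B. Policy improvement gives short histories

Consider a finite Markov decision process with rewards in $[0,1]$ and discount factor $\gamma$. Natural policy gradient with exact action values is the update
$$M_{t+1}(s,a)=M_t(s,a)+\eta\,Q^{\pi_t}(s,a),\qquad M_0=0,\quad 0<\eta\le1-\gamma .$$
It satisfies condition 1 at every state. The next bound is an analogue of the short cooling schedules of Štefankovič, Vempala and Vigoda [21], for an energy that changes as the agent learns.

**Theorem 3 (Length of natural policy gradient).** *At every state $s$, the sequence $\pi_0(\cdot|s),\dots,\pi_T(\cdot|s)$ has length at most*
$$1+\sqrt{\frac{n+1}{2(1-\gamma)}}\;\log(2T).$$
*If these policies have gap at least $\delta$, each can be sampled with $\widetilde O\big(1/\sqrt{(1-\gamma)\delta}\big)$ queries to the stored merit functions.*

*Proof.* Let $V_t$ be the value function of $\pi_t$, and let $\theta_t$ be the angle between the encodings of $\pi_t$ and $\pi_{t+1}$ at $s$. Define
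$$G_t(s)=\sum_a(\pi_{t+1}-\pi_t)(a|s)\,Q^{\pi_t}(s,a)=\frac{\mathrm{KL}(\pi_{t+1}\|\pi_t)+\mathrm{KL}(\pi_t\|\pi_{t+1})}{\eta}.$$
By Jensen's inequality, each divergence is at least $-2\ln\cos\theta_t\ge\theta_t^2$. The performance difference identity then gives
$$V_{t+1}(s)-V_t(s)=\mathbb E_{\pi_{t+1}}\sum_{i\ge0}\gamma^iG_t(s_i)\ge G_t(s)\ge 2\theta_t^2/\eta .$$

The convergence theorem for softmax natural policy gradient of Agarwal et al. [22] reads, in our normalization,
$$V^*(s)-V_\tau(s)\le\frac{\ln 2^n}{(1-\gamma)\eta\tau}+\frac1{(1-\gamma)^2\tau}.$$
Hence $\sum_{t\ge\tau}\theta_t^2\le (n+1)/(2(1-\gamma)\tau)$. Apply Cauchy–Schwarz to each block $\tau\le t<2\tau$ with $\tau=1,2,4,\dots$, and add $\theta_0\le1$. The last claim is Theorem 2(b). ∎

## IV. Construction of hard policies

The policy will travel along a long hidden corridor and then spread over many arms. A coherent superposition can pass through an arm quickly, but it must first be brought through the corridor, and outputting an action consumes it. From a single known vertex, an arm can only be explored diffusively.

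### A. A hidden graph

Let $Y$ be a sufficiently large power of two, and put
$$N=Y^{50},\qquad m=151\log Y,\qquad n=2m .$$

**Skeleton.** Take integers $r\ge n$ and $K=2^k$ with $k\le r$, and a positive multiple $L$ of $r$. The skeleton $F$ is a rooted tree with three parts:

- the *spine* $0,1,\dots,L$, rooted at $0$;
- a complete binary tree with $K$ leaves, rooted at $L$;
- for each leaf $j$, an *arm*, which is a path with nodes of *heights* $0,1,\dots,3r$, height $0$ being the leaf.

We assume $|F|\le Y$. The *level* of a node is its distance from the root.

Nodes of heights $1,\dots,2r-1$ are *hidden*. Each node has a *type* of $\log Y$ bits, and the type of the root is zero. Two distinct nodes share a type exactly when they are hidden, lie on the same arm, and have levels of equal parity.

**Sites.** Let $W_0,W_1$ be disjoint sets of $N^3$ *positions* each, and let $X_0$ be a set of $N$ *source vertices*. Let $H$ be a random bipartite graph between $W_0\cup X_0$ and $W_1$, with independent edges of probability $\rho=Y/N$. The algorithm may know $H$.

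A *site* is a triple $(f,z,w)$ consisting of a node $f\ne0$, a *key* $z$ of $150\log Y$ bits, and a position $w\in W_{\mathrm{level}(f)\bmod2}$. Its *name* is the $m$-bit string $(\mathrm{type}(f),z)$. Two sites are *twins* if they share a key or a position. Each site is *present* independently with probability $p=N^{-5}$, so a node carries $N$ present sites on average.

Source vertices lie on node $0$ and serve as their own positions. Their names are the $N$ strings that begin with $101\log Y$ zeros.

The graph $G$ consists of the source vertices and the present sites. Two of them are adjacent if their nodes are adjacent in $F$ and their positions are adjacent in $H$. For $f\ne0$, let $G_f$ be the bipartite part of $G$ between $f$ and its parent.

**Graph oracle.** For a site or source vertex $v$, let $B(v)$ be the set of sites whose node and position are adjacent to those of $v$. If $v$ is a site, we exclude from $B(v)$ the sites with its key.

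Given a name, the oracle looks for an *anchor* $v$. This is the source vertex of that name, or a present site of that name which is the only present site with its key. The oracle returns $0$ if there is no anchor. It also returns $0$ if the present sites of $B(v)$ include twins or number more than $6Y$. Otherwise it returns the sorted list of the names of these sites and of the source vertices adjacent to $v$ in $G$. Answers are XORed into a register.

**Typical instances.** Call $H$ *regular* if every vertex has at most $2\rho N^3$ neighbors in $W_0\cup W_1$, and any two vertices have at most $2\rho^2N^3$ common neighbors there.

The *mass* of a set of sites is $p$ times its size. For regular $H$, the set $B(v)$ has mass at most $6Y$. The sites with a given key, or with a given position, have mass at most $Y/N^2$. The sites of $B(v)$ whose position is adjacent to a given position other than that of $v$ have mass at most $6Y^2/N$. We only use that these last three masses are at most $Y^{-40}$.

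**Lemma 1.** *With probability $1-O(1/Y)$, the instance is* typical*, meaning that:*

- *$H$ is regular, and no two present sites are twins;*
- *every node carries between $0.99N$ and $1.01N$ vertices;*
- *every $G_f$ has degrees in $[Y/2,2Y]$, and every set $S$ of at most half of its vertices has at least $Y|S|/5$ outgoing edges.*

The proof is in Appendix A. On a typical instance, the oracle returns the neighbor lists of $G$.

A list of names *reaches* arm $j$ if it contains the name of a present site of height at least $2r$ on that arm. The following is our central estimate, proved in Sec. V.

**Theorem 4 (Reaching many arms).** *Fix a regular $H$. If a quantum algorithm makes $q\le Y$ graph queries and outputs at most $Y$ names, the expected number of arms that it reaches is at most*
$$\frac qL+O\Big(\frac{q\log Y}{r^2}\Big)+O(1).$$

### B. From the graph to merit functions

Take an edge of $G$ whose even-level and odd-level endpoints are named $x$ and $y$. Its *route* is a sequence of $n+1$ actions. It starts at $(x,0^m)$, writes $y$ bit by bit to reach $(x,y)$, and clears $x$ bit by bit to end at $(0^m,y)$. Consecutive entries are equal or differ in one bit.

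For $f\ne0$, let $\mu_f(a)$ be the number of occurrences of $a$ on the routes of $G_f$, divided by $(n+1)NY$.

The strings $(x,0^m)$ with $x$ a source name form a subcube. Let $|a|$ be the Hamming distance from $a$ to this subcube, and put $\mu_0(a)=n^{-|a|}/N$. On typical instances, every $\mu_f$, including $\mu_0$, has total weight in $[1/3,3]$.

Given coefficients $c_f\ge0$ with $c_0>0$, define
$$M(a)=\ln\Big(N\sum_{f\in F}c_f\,\mu_f(a)\Big).\tag{1}$$

We will always take $c$ constant on each arm. The coefficient of an edge is then determined by the types of its endpoints. Every route through $a=(x,y)$ has $x$ as its even endpoint or $y$ as its odd endpoint. Thus $M(a)$ is determined by two graph queries, and a merit query costs four graph queries, including uncomputation.

**Lemma 2 (Spectral gap).** *Consider a typical instance, and re-root $F$ at some node $o$. Suppose that, for every $f\ne o$, the coefficient $c_f$ is at most that of its parent, and the coefficients in the subtree of $f$ sum to at most $10r\,c_f$. Then the Gibbs sampler for (1) has gap $\Omega(n^{-6}r^{-2})$.*

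The proof is in Appendix B.

### C. Proof of Theorem 1

Let $Y$ be the least power of two that is at least $10T/\delta$. Put $r=\lfloor c_*n^{-3}\delta^{-1/2}\rfloor$, with the constant $c_*$ small enough that Lemma 2 gives gap at least $\delta$. For large $C$ we have $r\ge n$. Put $L=r\lfloor\Lambda/4\rfloor$. We will choose $K\le T/2$, so that $k\le r$ and $|F|\le Y$.

For a spine node $u$, define the *window* $c^{(u)}$ as follows. On the spine, $c^{(u)}_i=e^{-|i-u|/r}$. Below $L$, the coefficient $c_f^{(u)}$ is $c^{(u)}_L$ divided by the number of nodes on the level of $f$. There are at most $4r$ levels below $L$, so Lemma 2 applies with $o=u$.

The history begins with three stages.

1. Take $M=-\xi|a|$, and raise $\xi$ from $0$ to $\ln n$ in steps of at most $1/n$. These policies are product measures, with gap $1/n$. The stage ends at (1) with $c_0=1$ and all other coefficients zero.
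2. Keep $c_0=1$, and put $c_f=\xi c_f^{(0)}$ for $f\ne0$. Start at $\xi=n^{-n}/(3NY)$, which at most doubles $e^{M}$. Multiply $\xi$ by at most $e$ per round until it equals $1$. Lemma 2 applies with $o=0$.
3. Use the windows $c^{(r)},c^{(2r)},\dots,c^{(L)}$.

Each round changes $M$ by at most $1$. The stages take $O(n\log n)+\Lambda/4\le\Lambda/2$ rounds, so their length is at most $\Lambda/2$. At least $T/2$ rounds remain. We regard each action as a list of two names.

*Part (a).* Let $K$ be the largest power of two not exceeding $T/2$, and freeze the policy after stage 3. The measure $\sum_fc_f\mu_f$ has total weight at most $18r$. The nodes of heights above $2r$ on arm $j$ contribute at least $r/3K$, and every action on their routes reaches arm $j$.

So one sample reaches a given arm with probability at least $1/54K$. Hence $K$ independent samples reach at least $(1-e^{-1/54})K\ge K/60$ arms in expectation. A sampler of accuracy $1/100$ reaches at least $K/150$.

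*Part (b).* Let $K=2^k$ be largest with $2kK\le T/2$, so that $K=\Omega(T/\lambda)$. After stage 3, treat the arms in turn. On the path from $L$ to the end of arm $j$, use the coefficients $\max\{c_f^{(L)},\xi\}$. Let $\xi$ double from $1/K$ to $1$ and then halve back. Freeze the policy after the last arm.

Condition 1 holds, and Lemma 2 applies with $o=L$. In the round with $\xi=1$, the total weight is at most $30r$, so the policy reaches arm $j$ with probability at least $1/90$. Accuracy $1/100$ for each marginal therefore forces at least $K/900$ reached arms in expectation.

*Conclusion.* In both cases, simulate the sampler with $q$ graph queries. If $q>Y$, the claimed bound already holds. Otherwise, by Lemma 1, fix a regular $H$ for which the instance is typical with probability at least $1/2$. Theorem 4 gives
$$\Omega(K)\le q/L+O(qn/r^2)+O(1).$$
For large $C$ the last term is negligible, and
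$$q=\Omega\big(K\min\{L,\,r^2/n\}\big)=\Omega\Big(K\min\Big\{\frac{\Lambda}{n^3\sqrt\delta},\frac1{n^7\delta}\Big\}\Big).\qquad∎$$

## V. Lower bound for reaching many arms

Throughout this section, $H$ is fixed and regular. Algorithms are unitary, and their queries may be switched on or off depending on the name register and the workspace.

### A. Recording queries as a forest

Give each site a qubit, with $|1\rangle$ meaning present. Let $R$ be the real rotation with $R|0\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$, and let $R_S$ be its tensor product over a set $S$ of sites. The random instance is represented by $R_{\rm all}|0\cdots0\rangle$, and the query $O$ is controlled by these qubits.

We work in the frame obtained by applying $R_{\rm all}^\dagger$. The site qubits then start at zero, and a query acts as $R_{\rm all}^\dagger OR_{\rm all}$. A basis state of the site qubits is a set $D$ of sites, which we call the *record*. Let $\psi_t$ be the joint state after $t$ queries and the unitary that follows them.

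Join two sites of $D$ if their positions are adjacent in $H$. Call $D$ *tidy* if it has no twins, the resulting graph is a forest, and joined sites lie on adjacent nodes.

**The ideal query.** For a tidy record $D$ and a name, let the anchor $v$ be the source vertex or the site of $D$ with that name. If there is none, do nothing. Otherwise put $D_{\rm out}=D\setminus B(v)$. Call a site of $B(v)$ *frozen* if

- it is a twin of a site of $D_{\rm out}$, or
- its position is adjacent to that of a site of $D_{\rm out}\setminus\{v\}$.

Let $A$ be the set of the remaining, *free* sites of $B(v)$. The $t$-th ideal query $\widetilde O_t$ applies $R_A^\dagger OR_A$ and then projects onto tidy records of size at most $tY^{11}$.

The name, the anchor and $D_{\rm out}$ are preserved, and they determine $A$. So $\widetilde O_t$ is a contraction. Its essential property is immediate from the definition:

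> A query anchored at a site $v$ only adds or removes leaves attached to $v$. A query anchored at a source vertex only adds or removes isolated sites on level 1.

Let $\phi_t$ be the state obtained by using ideal queries. For $t\le Y^4$, its records have at most $Y^{15}$ sites.

**Lemma 3 (Recording).** *For $t\le Y^4$, we have $\|\psi_t-\phi_t\|=O(tY^{-5})$.*

The proof is in Appendix C. We will also use its first ingredient. If $S$ has mass $\mu$, and $\psi$ is supported on records with at most $b$ sites in $S$, then
$$\|(R_S^{\pm1}-1)\psi\|\le4\sqrt{(b+1)\mu}\;\|\psi\|.\tag{2}$$

A tree in the record can move by adding leaves in front and erasing them behind. This is how the transport of a coherent encoding appears. However, trees never split, and each one has to be moved separately.

**Lemma 4 (Transport).** *Every record in $\phi_q$ has at most $q/L$ components that contain a site of level greater than $L$.*

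*Proof.* Sum, over all components, the largest level in the component minus one. This sum starts at zero. A query anchored at a site affects only its own component and raises the sum by at most one. A query anchored at a source vertex leaves the sum unchanged. ∎

### B. A tree cannot stretch across an arm

A tidy record *crosses* arm $j$ if one of its components contains sites of heights $0$ and $2r$ on that arm. Let $C_j$ project onto such records, and put
$$\kappa=\lfloor r^2/(400\ln Y)\rfloor\ge1 .$$

**Lemma 5 (No crossing).** *Suppose that an algorithm makes $q\le Y^4$ queries, and all but $\kappa$ of them are switched off on the hidden types of arm $j$. Then $\|C_j\phi_q\|=O(Y^{-2})$.*

*Proof.* We single out a middle edge of the crossing and the last time at which it was created. We then show that the heights beyond this edge follow an unbiased random walk.

*Step 1: last creation.* A crossing path contains an edge $e$ between heights $r$ and $r+1$ of arm $j$. Choose one such edge for each crossing record. This gives an orthogonal decomposition $C_j=\sum_eC_{j,e}$.

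Let $\Pi_e$ project onto records containing both endpoints of $e$, and let $U_t$ be the algorithm's unitary after query $t$. Since $\Pi_e\phi_0=0$,
$$\Pi_e\phi_q=\sum_{\tau=1}^q(\Pi_eU_q\widetilde O_q)\cdots(\Pi_eU_{\tau+1}\widetilde O_{\tau+1})\,U_\tau\chi_{e,\tau},\tag{3}$$
where $\chi_{e,\tau}=\Pi_e\widetilde O_\tau(1-\Pi_e)\phi_{\tau-1}$. A record has at most $Y^{15}$ edges, so
$$\sum_e\|\chi_{e,\tau}\|^2\le2\sum_e\|\Pi_e\widetilde O_\tau\phi_{\tau-1}\|^2+2\sum_e\|\Pi_e\phi_{\tau-1}\|^2\le4Y^{15}.\tag{4}$$

An ideal query creates $e$ only if it is anchored at one endpoint $x$ and adds the other endpoint $y$ as a leaf. The queried name therefore splits $\chi_{e,\tau}$ into two orthogonal parts. Fix one part $\chi$, and with it $x$ and $y$.

In a tidy record containing $e$, call a site a *descendant* if it differs from $y$ and is still connected to $y$ after $e$ is deleted. The records in $\chi$ have no descendants.

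*Step 2: an exactly symmetric evolution.* Modify the evolution of $\chi$ in (3) as follows. For descendants only, replace arm $j$ by a two-sided infinite path of hidden nodes that extends its hidden part. Each modified step is again a contraction.

A record is now described by a *shape*, in which the descendants are listed only by key and position, together with one *sign* per descendant. The sign is its height minus the height of its neighbor toward $y$. The shape determines all names. We claim that the amplitudes never depend on the signs.

This holds initially and is preserved by the $U_t$. Suppose that the anchor $v$ is neither $y$ nor a descendant. Then all descendants belong to $D_{\rm out}$. They influence the query only through their keys and positions, so the claim is preserved.

Suppose instead that $v$ is $y$ or a descendant, and fix the record outside $A$. The free set has the form $\{+,-\}\times A'$, where the set $A'$ of key–position pairs depends only on the shape. The oracle's answer depends on the sites of $B(v)$ only through their keys and positions. Hence $R_A^\dagger OR_A$ does not depend on the signs outside $A$, and it commutes with each exchange of two qubits $(+,z,w)\leftrightarrow(-,z,w)$.

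The projection onto tidy records of bounded size has the same two properties. So does $\Pi_e$, except for an exchange that moves $x$. That exchange is not needed, since $x$ is not a descendant. Every other recorded site in $A$ is a descendant leaf, and its exchange flips its sign. The input is invariant under all exchanges that fix $x$, so the output is too. This proves the claim.

*Step 3: comparison.* The largest distance from $y$ to a descendant grows by at most one per query, and only in the $\kappa$ exceptional queries. Call a record *confined* if all descendants lie on arm $j$, within height $r/2$ of $y$. Given the shape, the signs are uniform and independent. By Hoeffding's inequality, the unconfined part of the modified state always has squared norm at most $\zeta\|\chi\|^2$, where
$$\zeta=2Y^{15}e^{-r^2/8\kappa}\le2Y^{-35}.$$

In a confined record, $y$ and its descendants have heights in $[2,2r-2]$. The original and modified steps therefore agree on confined records. So the distance between the original state and the confined part of the modified state grows by at most $2\sqrt\zeta\,\|\chi\|$ per step.

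A record in the range of $C_{j,e}$ has a descendant of height $0$ or $2r$, so it is not confined. Thus $\chi$ contributes at most $2q\sqrt\zeta\,\|\chi\|$ to $\|C_{j,e}\phi_q\|$. There are $2q$ such contributions for each $e$. Cauchy–Schwarz and (4) give
$$\|C_j\phi_q\|^2\le2q\cdot4q^2\zeta\cdot q\cdot4Y^{15}=O(Y^{-4}).\qquad∎$$

### C. Adding up the arms

A general algorithm may query all arms in superposition at every step. Let $P_j$ project the name register onto the hidden types of arm $j$, and put $\ell_j=\sum_{t<q}\|P_j\psi_t\|^2$. Then $\sum_j\ell_j\le q$.

**Lemma 6.** *For every algorithm with $q\le Y$ queries,*
$$\|C_j\psi_q\|\le2\sqrt{\ell_j/\kappa}+O(1/Y).$$

*Proof.* Following Ref. [18], extend the joint space by a direct sum of $q$ *slots*, each a copy of the range of $P_j$. Direct sums are implemented by an index register, and all summands share the same site qubits.

Define a unitary $\mathcal S$. It first queries all slots, using one controlled query. It then runs the algorithm on the original summand, with its $t$-th query modified: the query is switched off on the range of $P_j$, and that range is swapped with slot $t$ instead.

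Let $\psi_{\rm in}$ be the initial state, and put $\omega=\bigoplus_{t=1}^qP_j\psi_{t-1}$, so that $\|\omega\|^2=\ell_j$. On input $\psi_{\rm in}\oplus\omega$, slot $t$ supplies exactly the missing part of query $t$ and receives $P_j\psi_{t-1}$ back. Hence
$$\mathcal S(\psi_{\rm in}\oplus\omega)=\psi_q\oplus\omega .$$

Now take $\kappa$ copies of the original summand, each holding $\psi_{\rm in}/\sqrt\kappa$. Apply $\mathcal S$ to them in turn, always with the same slots. If the slots held $\omega/\sqrt\kappa$, every copy would end in $\psi_q/\sqrt\kappa$. With empty slots, the final state is therefore within $2\sqrt{\ell_j/\kappa}$ of $\psi_q$ tensored with a uniform index state.

This new algorithm makes $\kappa(q+1)\le Y^4$ queries, and only $\kappa$ of them act on the range of $P_j$. Apply Lemmas 3 and 5 to it, noting that $C_j$ acts only on the record. ∎

*Proof of Theorem 4.* Conditioned on the output, let $S$ be the set of sites bearing an output name. Its mass is at most $Y^{-39}$. The true presence of these sites is obtained by measuring them in the state $R_S\psi_q$. By (2) and Lemma 3, this state is within $O(1/Y)$ of $\phi_q$. There are at most $Y$ arms. Up to an additive $O(1)$, it therefore suffices to count the arms on which the record of $\phi_q$ has a site of height at least $2r$.

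If such an arm is not crossed, the component of that site lies entirely on the arm. Different uncrossed arms thus give different components, and by Lemma 4 there are at most $q/L$ of them. By Lemmas 3 and 6, the expected number of crossed arms is
$$\sum_j\|C_j\phi_q\|^2\le\frac{8}{\kappa}\sum_j\ell_j+O(1)=O\Big(\frac{q\log Y}{r^2}\Big)+O(1).\qquad∎$$

## VI. Conclusion and Outlook

The worst-case cost of an action along a slowly changing history is $\min\{\Lambda/\sqrt\delta,\,1/\delta\}$, up to polylogarithmic factors. What a quantum agent can exploit in general is a short path from the uniform policy to its current one. Small individual updates do not guarantee such a path, whereas exact natural policy gradient does.

The lower bound concerns black-box merit functions, and we have not optimized its logarithmic factors. It is consistent with the sampling theorem of Ref. [1], whose assumption of a gap at all temperatures supplies another short path. It also leaves room for speed-ups that use the internal structure of a particular network. We do not claim that our hard histories arise from a standard update rule. Whether Q-learning, SARSA or projective simulation can produce long histories, and how estimation noise affects Theorem 3, remain open.

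## Appendix A: Typical instances

*Proof of Lemma 1.* Regularity of $H$ and the bounds on the number of vertices per node follow from Chernoff and union bounds. The expected number of present twin pairs is at most $YN\cdot2Y/N^2=2Y^2/N$.

Condition only on the present sites, and assume that they have the stated counts and no twins. Each $G_f$ is then a random bipartite graph with independent edges of probability $Y/N$. A given degree leaves $[Y/2,2Y]$ with probability $e^{-\Omega(Y)}$.

Let $S$ have $s_1$ and $s_2$ vertices on the two sides, with $|S|\le1.01N$. The number of potential edges leaving $S$ is at least
$$0.99N|S|-2s_1s_2\ge0.48N|S| .$$
Fewer than $Y|S|/5$ of them occur with probability $e^{-\Omega(Y|S|)}$. There are at most $(3N)^{|S|}$ sets of each size, and $\ln N=O(\log Y)$. A union bound finishes the proof. ∎

## Appendix B: Spectral gap of the hard policies

*Proof of Lemma 2.* Fix $g:\{0,1\}^n\to\mathbb R$. For a measure $\mu$, put
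$$\mathcal B(\mu)=\sum_{\{a,b\}}\min\{\mu(a),\mu(b)\}\,|g(a)-g(b)|,$$
where the sum runs over the edges of the hypercube. This functional is homogeneous and superadditive in $\mu$.

**One component.** We claim that for every $f$ there is a number $g_f$ with
$$\sum_a\mu_f(a)\,|g(a)-g_f|\le O(n)\,\mathcal B(\mu_f).\tag{5}$$

The measure $\mu_0$ is a product measure. After normalization, it satisfies
$$\mathbb E|g-\mathbb Eg|\le\sum_i\mathbb E|g-\mathbb E_ig|\le2\mathcal B(\mu_0),$$
where $\mathbb E_i$ averages over bit $i$.

For $f\ne0$, identify each vertex of $G_f$ with its string $(x,0^m)$ or $(0^m,y)$, and let $g_f$ be a median of $g$ over these vertices. Let $V_e$ be the sum of the absolute increments of $g$ along the route of the edge $e$. Edge expansion, applied to the level sets of $g$, gives
$$Y\sum_v|g(v)-g_f|\le5\sum_eV_e .$$
On the route of $e$, the function $g$ stays within $V_e$ of its initial value. Since degrees are at most $2Y$, the left side of (5) is at most $11\sum_eV_e/(NY)$. Each entry of a route belongs to at most two of its steps, so $\mathcal B(\mu_f)\ge\sum_eV_e/(2(n+1)NY)$. This proves (5).

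**Adjacent components.** Let $f,f'$ be adjacent nodes, and consider the one of smaller level. Both $\mu_f$ and $\mu_{f'}$ give weight at least $1/(2(n+1)N)$ to the string of each of its vertices. Hence $\sum_a\min\{\mu_f(a),\mu_{f'}(a)\}=\Omega(1/n)$, and (5) yields
$$|g_f-g_{f'}|\le O(n^2)\big(\mathcal B(\mu_f)+\mathcal B(\mu_{f'})\big).$$

**The mixture.** Put $\mu=\sum_fc_f\mu_f$, and now let $f'$ denote the neighbor of $f$ toward $o$. Telescope along the paths to $o$, and use the two hypotheses on $c$ and the fact that $F$ has degree at most three:
$$\sum_fc_f|g_f-g_o|\le10r\sum_{f\ne o}c_f|g_f-g_{f'}|\le O(n^2r)\sum_fc_f\mathcal B(\mu_f)\le O(n^2r)\,\mathcal B(\mu).$$
Each $\mu_f$ has total weight at most $3$. Together with (5), this gives
$$\sum_a\mu(a)\,|g(a)-g_o|\le O(n^2r)\,\mathcal B(\mu).$$

Normalize $\mu$ to $\pi$, and let $g$ be the indicator of a set $S$ with $\pi(S)\le1/2$. The left side is then at least $\pi(S)$. The stationary flow of the Gibbs sampler along $\{a,b\}$ is at least $\min\{\pi(a),\pi(b)\}/2n$. So its conductance is $\Omega(n^{-3}r^{-1})$. By Cheeger's inequality [19], the gap is at least half the square of the conductance. ∎

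## Appendix C: Accuracy of the recorded queries

**Derivation of (2).** Write
$$R_S=\exp\Big(\theta\sum_{x\in S}(\sigma_x^+-\sigma_x^-)\Big),\qquad\theta=\arcsin\sqrt p\le2\sqrt p .$$
The operator $\sum_x\sigma_x^+$ maps records with $i$ sites in $S$ to records with $i+1$, with norm $\sqrt{(i+1)(|S|-i)}$. Both it and its adjoint therefore have norm at most $\sqrt{(b+1)|S|}$ on records with at most $b$ sites in $S$. For anti-Hermitian $X$ we have $\|(e^X-1)\psi\|\le\|X\psi\|$, and (2) follows.

Consequently, if a unitary $V$ preserves the record on $S$, then
$$\|(R_S^\dagger VR_S-V)\psi\|\le8\sqrt{(b+1)\mu}\;\|\psi\|.\tag{6}$$

*Proof of Lemma 3.* By telescoping, it suffices to show that the true and ideal $t$-th queries differ by $O(Y^{-5})$ on any unit vector $\psi$ supported on tidy records of size at most $(t-1)Y^{11}$. Both queries preserve the name and the control, so we fix these.

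*Step 1: the anchor.* For a name of nonzero type, apply (6) to the set of sites with the queried key, with $b=Y^{15}$ and $\mu=Y^{-40}$. This removes their rotations, at a cost of $O(Y^{-12})$. For a name of type zero, this step is unnecessary.

The anchor is now read from the record. Without an anchor, the query is the identity. With anchor $v$, it is $O_1=R_B^\dagger OR_B$, where $B=B(v)$. This operator preserves $v$ and $D_{\rm out}$, so the remaining estimates can be made separately on the orthogonal blocks that these label.

*Step 2: frozen sites.* Within a block, the frozen set is fixed and has mass at most $3Y^{15}\cdot Y^{-40}$. By (6), $O_1\psi$ is within $O(Y^{-5})$ of $R_A^\dagger OR_A\psi$.

The latter vector changes records only on $A$. A free site is not a twin of any site of $D_{\rm out}$. It can be joined to no site of $D_{\rm out}$ other than $v$, and to no site of $B$, since $H$ is bipartite. So the only records removed by the final projection of $\widetilde O_t$ are those with twins inside $B$ or with more than $tY^{11}$ sites. It remains to show that $O_1\psi$ has norm $O(Y^{-5})$ on such records.

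*Step 3: the projection.* The vector $\psi$ has no such records, so we consider $(O_1-1)\psi=R_B^\dagger\xi$, where $\xi=(O-1)R_B\psi$. We have $\|\xi\|\le2$. By the definition of the oracle, $\xi$ is supported on configurations with at most $6Y$ sites in $B$ and no twins among them.

Let $\nu_x=|1\rangle\langle1|_x$. Since $R|1\rangle=-\sqrt p\,|0\rangle+\sqrt{1-p}\,|1\rangle$,
$$R\,\nu_xR^\dagger\le2(\nu_x+p).$$
After normalization, the expected number of recorded sites of $B$ in $R_B^\dagger\xi$ is therefore at most $2(6Y+6Y)$. By Markov's inequality, this number exceeds $Y^{11}$ with probability $O(Y^{-10})$. As $|D_{\rm out}|\le(t-1)Y^{11}$, this bounds the probability of an oversized record.

Likewise, the expected number of recorded twin pairs in $B$ is at most the expectation in $\xi$ of
$$4\sum_{\text{twins }\{x,y\}\subset B}(\nu_x+p)(\nu_y+p).$$
The terms $\nu_x\nu_y$ vanish on $\xi$, and the twins of any site have mass at most $2Y^{-40}$. So this expectation is $O(Y^{-39})$. Both unwanted events have amplitude $O(Y^{-5})$, as required. ∎
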